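\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\Sp}{\mathbb S}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{\textup{e}}
\newcommand{\ii}{\textup{i}}
\newcommand{\dir}{\boldsymbol{\delta}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the stability and the approximation order of B-spline collocation methods for Riesz fractional equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
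\maketitle

\begin{abstract}
We study collocation at the Greville abscissae, with maximally smooth splines of degree $p\ge2$, for the Riesz fractional equation of order $\alpha\in(1,2)$ on an interval. Mazza, Donatelli, Manni and Speleers computed the symbol of this method and observed numerically the order $p+2-\alpha$ for even $p$ and $p+1-\alpha$ for odd $p$. For every $p$ and every $\alpha$ outside a finite set $E_p$, we prove that the method is uniquely solvable and stable in the maximum norm on all sufficiently fine meshes whose adjacent cells have nearly equal lengths. For these $\alpha$ we prove the observed orders, with an explicit leading error term, for smooth solutions and uniform meshes. The sets $E_2$ and $E_3$ are empty; we do not decide whether $E_p$ is empty for $p\ge4$. For every $p$ and $\alpha$, the same conclusions hold after a generic, arbitrarily small displacement of $p-1$ collocation points at each end. Finally, we show that omitting the boundary B-splines gives a method that satisfies a uniform resolvent estimate for every $p$ and $\alpha$. On suitably graded meshes it attains the above orders for every smooth source, despite the boundary singularities of the solution. This last result extends to sums of directional Riesz derivatives on a cube of any dimension, and to the semidiscrete evolution problem.
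\end{abstract}

\section{Introduction}

Space-fractional diffusion equations model transport by long jumps. Their discretization matrices are dense, so one looks for methods with few unknowns and cheap matrix entries. Isogeometric (IgA) collocation \cite{ABHRS} is a natural candidate: whatever the degree, it needs about one unknown per cell and one evaluation of a fractional derivative per entry. On the other hand, it inherits neither the coercivity nor, in general, the maximum principle of the continuous problem.

Our model problem is
\begin{equation}\label{eq:FDE}
\begin{cases}
\lambda u(x)+Lu(x)=s(x), & x\in\Omega:=(0,1),\\
u(x)=0, & x\in\RR\setminus\Omega,
\end{cases}
\end{equation}
where $L=L_\alpha={\rm d}^\alpha/{\rm d}|x|^\alpha$ is the Riesz operator with Fourier multiplier $|\theta|^\alpha$ and $1<\alpha<2$. The basic case is $\lambda=0$. Complex values of $\lambda$ will give access to multidimensional and time-dependent problems.

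Mazza, Donatelli, Manni and Speleers \cite{MDMS} discretized \eqref{eq:FDE} with B-splines of degree $p\ge2$ collocated at the Greville abscissae, and determined the spectral symbol of the resulting matrices. Their experiments suggested that smooth solutions are approximated with order
\begin{equation}\label{eq:q}
q:=m-\alpha,\qquad m:=\begin{cases}p+2,&p\text{ even},\\ p+1,&p\text{ odd}.\end{cases}
\end{equation}
They also proposed non-uniform knots as a way to treat non-smooth solutions. A spectral distribution does not control individual eigenvalues, so it implies neither convergence nor invertibility of the matrices. The difficulty lies at the boundary, where the matrices differ from Toeplitz matrices by a correction that has low rank but is not small.

On closed curves there is no such difficulty. Spline collocation for pseudodifferential equations is well understood in that setting \cite{AW}, including the extra order for even degree \cite{Saranen}. For fractional problems with a boundary, quadratic splines are studied in \cite{LFWC,LZCF}. Piecewise linear collocation on graded meshes is analyzed for $\alpha<1$ in \cite{CDMSS,KF}. For $1<\alpha<2$, the difference-quadrature scheme of \cite{CHSY} has maximum-norm order $\min\{2,r\alpha/2\}$, where $r$ is the grading exponent. The recent work \cite{PPS} treats Greville collocation for Riesz--Caputo problems by combining a bound on the residual with the stability of the continuous problem. Among Galerkin methods, we mention the spectral method of \cite{HZ} and the $hp$ methods of \cite{FMMS,BFMMS}; the latter converge exponentially in the energy norm for the integral fractional Laplacian with analytic data. We know of no earlier proof of mesh-independent stability, or of the orders \eqref{eq:q}, for Greville collocation of general degree applied to \eqref{eq:FDE}.

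We prove the following. The meshes are always assumed to be sufficiently fine, with ratios of adjacent cell lengths sufficiently close to $1$. They need not be quasi-uniform.
\begin{enumerate}
\item[(a)] For every $p$ there is a finite set $E_p\subset(1,2)$ such that the method of \cite{MDMS} is stable in a weighted maximum norm if and only if $\alpha\notin E_p$. Moreover, $E_2=E_3=\emptyset$ (Theorems~\ref{thm:det} and~\ref{thm:stab}, Proposition~\ref{prop:nec}).
\item[(b)] For $\alpha\notin E_p$, uniform meshes and $u\in C^m[0,1]$, the error has order $q$, with an explicit leading term. For every $\alpha$ the same holds after a generic displacement of $p-1$ collocation points at each end (Theorem~\ref{thm:smooth}).
\item[(c)] If the boundary B-splines and their collocation points are omitted, stability holds for every $p$ and $\alpha$, uniformly for $\lambda$ in a sector containing the right half-plane (Theorem~\ref{thm:stab}).
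\item[(d)] On the graded meshes \eqref{eq:graded}, each of these stable methods has order $\min\{q,r\alpha/2\}$ for every source in $C^{p+3}[0,1]$, with no assumption on the solution (Theorem~\ref{thm:graded}). For the method in (c), the full order is also reached on cubes and for evolution problems (Theorem~\ref{thm:multi}).
\end{enumerate}
For the unmodified method and each $p\ge4$, at most finitely many values of $\alpha$ thus remain uncovered. We do not locate these values, and we do not know whether there are any.

Several ideas are borrowed. Stability criteria in terms of half-line model operators are classical for singular integral equations \cite{PS}, and so is the device of modifying the trial space near a singular point \cite{CG}. Our compactness argument is a discrete version of the blow-up proofs of regularity estimates in \cite{Simon,RS16}. The passage from resolvent bounds to parabolic error bounds is standard \cite{Thomee}.

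Section~\ref{sec:prel} gathers the tools and Section~\ref{sec:schemes} defines the methods. In Section~\ref{sec:symbol} we factorize the symbol, and in Section~\ref{sec:det} we use the factorization to reduce the boundary to a finite determinant. Stability is proved in Section~\ref{sec:stab}, and the error estimates in Sections~\ref{sec:order} and~\ref{sec:multi}. Section~\ref{sec:num} compares the theory with the computations in \cite{MDMS}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

This section recalls what we need about the Riesz operator, Toeplitz matrices and B-splines. Unless stated otherwise, $1<\alpha<2$, functions are complex-valued, and $\|\cdot\|_\infty$ is the supremum norm. Constants $c,C>0$ may depend on $p$, $\alpha$ and the fixed parameters of a method, but not on the number of cells, on $\lambda$, or on the data. We set $d(x):=\min\{x,1-x\}$.

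\subsection{Fractional derivatives}

Let $\kappa:=\Gamma(\alpha)\sin(\pi\alpha/2)/\pi$. If $v$ grows at most linearly and is $C^{1,1}$ near $x$, then
\begin{equation}\label{eq:L1}
Lv(x)=\alpha\kappa\int_0^\infty\frac{2v(x)-v(x+z)-v(x-z)}{z^{1+\alpha}}\dd z .
\end{equation}
For functions vanishing outside $\Omega$, this is the combination of Riemann--Liouville derivatives used in \cite{MDMS}. If $v$ is also Lipschitz, integration by parts gives
\begin{equation}\label{eq:L2}
Lv(x)=\kappa\int_0^\infty\frac{v'(x-z)-v'(x+z)}{z^{\alpha}}\dd z .
\end{equation}
Splitting \eqref{eq:L1} at $z=a$ and $z=b\ge a$ shows that
\begin{equation}\label{eq:split}
|Lv(x)|\le C\Big(a^{2-\alpha}\sup_{|y-x|<a}|v''(y)|+a^{-\alpha}\sup_{|y-x|\le b}|v(y)|+b^{-\alpha}\|v\|_\infty\Big).
\end{equation}
We will use the classical identities (see \cite{BV})
\begin{equation}\label{eq:barrier}
L\big[x_+^{\alpha/2}\big]=0,\qquad L\big[(x(1-x))_+^{\alpha/2}\big]=\Gamma(1+\alpha),\qquad 0<x<1,
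\end{equation}
and the following interior estimate \cite[Theorem~1.1(a)]{RS16}.

\begin{theorem}\label{thm:RS}
If $v\in L^\infty(\RR)$ and $Lv=g\in L^\infty(-1,1)$ weakly in $(-1,1)$, then
\[
\|v\|_{C^{1,\alpha-1}[-1/2,1/2]}\le C\big(\|v\|_{L^\infty(\RR)}+\|g\|_{L^\infty(-1,1)}\big).
\]
\end{theorem}

Let $L_\Omega$ be the self-adjoint operator in $L^2(\Omega)$ defined by the quadratic form of $L$ on the functions in $H^{\alpha/2}(\RR)$ that vanish outside $\Omega$. These functions are continuous because $\alpha>1$. The form dominates $\kappa\int_\Omega d^{-\alpha}|v|^2$, so the spectrum lies in $[\kappa,\infty)$. For $s\in L^2(\Omega)$, the solution of \eqref{eq:FDE} is $(\lambda+L_\Omega)^{-1}s$. The semigroup $\ee^{-tL_\Omega}$ is that of the killed stable process, and acts by integration against positive measures of mass at most $1$.

\subsection{Toeplitz tools}

The next result is due to Wiener for $I=\ZZ$ and to Krein for $I=\NN_0$; see \cite[Chapter~I]{GF}.

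\begin{theorem}\label{thm:WK}
Let $f(\theta)=\sum_k f_k\ee^{\ii k\theta}$ with $\sum_k|f_k|<\infty$. If $f$ has no zeros and has winding number zero, then $[f_{i-j}]_{i,j\in I}$ is invertible on $\ell^\infty(I)$ for $I=\ZZ$ and $I=\NN_0$.
\end{theorem}

\subsection{B-splines and cardinal B-splines}

Consider a mesh $0=x_0<\dots<x_n=1$ with cell lengths $h_j:=x_j-x_{j-1}$.

\begin{definition}
Let $0<\delta<1$. The mesh is $\delta$-regular if $n\ge1/\delta$ and $|\log(h_{j+1}/h_j)|\le\delta$ for all $j$.
\end{definition}

On such a mesh $\max_jh_j\le C\delta$, while $\max_jh_j/\min_jh_j$ can be exponentially large in $n$. Put $\xi_{j+p+1}:=x_j$ and repeat the two end knots $p+1$ times. Let $N_1,\dots,N_{n+p}$ be the B-splines of degree $p$ on these knots, extended by zero, and let $\eta_i:=(\xi_{i+1}+\dots+\xi_{i+p})/p$ be their Greville abscissae. We use the following facts \cite{deBoor}.
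\begin{itemize}
\item The B-splines form a non-negative partition of unity. The maximum norms of a spline and of its coefficient sequence are equivalent, with constants depending only on $p$.
\item Interpolation by consecutive B-splines at increasing points is uniquely solvable if each point lies in the interior of the support of the corresponding B-spline (Schoenberg--Whitney).
\item A real combination of $N$ B-splines cannot alternate strictly in sign at more than $N$ points.
\end{itemize}

The cardinal B-spline $\phi_p$ has knots $0,1,\dots,p+1$. A \emph{cardinal spline} is a series $\sum_{j\in\ZZ}c_j\phi_p(\cdot-j)$. On the half-line, take the knot $0$ with multiplicity $p+1$ and the simple knots $1,2,\dots$. Denote by $B_1,B_2,\dots$ the B-splines that vanish at $0$, extended by zero, and by $\Sp_+$ the space of series $\sum_{j\ge1}c_jB_j$ with bounded coefficients. The support of $B_j$ is $[(j-p)_+,j+1]$, and its Greville abscissa is
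\begin{equation}\label{eq:tau}
\tau_j:=\frac1p\sum_{k=j-p+1}^{j}k_+,\qquad 0<\tau_j<j,\quad \tau_j\ge j-\frac{p-1}2 .
\end{equation}
For $j\ge0$ we have $B_{p+j}=\phi_p(\cdot-j)$ and $\tau_{p+j}=j+\frac{p+1}2$.

\section{IgA collocation schemes for the Riesz operator}\label{sec:schemes}

A collocation scheme seeks $u_n$ in a trial space $\Sp_n$ such that
\begin{equation}\label{eq:coll}
(\lambda+L)u_n(\eta)=s(\eta)\quad\text{at every collocation point }\eta .
\end{equation}
We consider three schemes, each with as many equations as unknowns.
\begin{itemize}
\item[(S)] The \emph{standard} scheme of \cite{MDMS} uses $N_i$ and $\eta_i$ for $2\le i\le n+p-1$.
\item[(P)] The \emph{perturbed} scheme depends on a fixed vector $\boldsymbol\sigma\in(0,\infty)^{p-1}$. It is obtained from (S) by replacing the first $p-1$ points with $\sigma_kh_1$ and the last $p-1$ points with $1-\sigma_kh_n$.
\item[(R)] The \emph{reduced} scheme uses $N_i$ and $\eta_i$ for $p+1\le i\le n$, that is, only the B-splines with simple knots.
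\end{itemize}
On a uniform mesh, (S) coincides with (P) for $\boldsymbol\sigma=\boldsymbol\tau:=(\tau_1,\dots,\tau_{p-1})$.

The natural length scale of \eqref{eq:FDE} at a point $x\in\Omega$ is
\[
\ell(x):=\big(|\lambda|+d(x)^{-\alpha}\big)^{-1/\alpha}.
\]
It is $1$-Lipschitz and satisfies $\ell\le d$ and $(1+|\lambda|)\ell^\alpha\le1$. We measure residuals by
\[
\|g\|_\lambda:=\sup_{x\in\Omega}\ell(x)^\alpha|g(x)|,\qquad |g|_\lambda:=\max_{\eta}\ell(\eta)^\alpha|g(\eta)|,
\]
where the maximum is over the collocation points. The parameter $\lambda$ will range in
\[
\Sigma_\delta:=\{\lambda\in\CC:\ \Re\lambda\ge-\delta(1+|\Im\lambda|)\}.
\]

\section{Factorization of the function $f^{p,\alpha}$}\label{sec:symbol}

In this section we solve the collocation problem on integer knots when no boundary B-splines are present. By \cite[Theorem~5.1]{MDMS}, the numbers $L\phi_p(\frac{p+1}2+k)$ are the Fourier coefficients of
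\[
f^{p,\alpha}(\theta)=\sum_{l\in\ZZ}|\theta+2l\pi|^\alpha\left(\frac{\sin(\theta/2+l\pi)}{\theta/2+l\pi}\right)^{p+1}.
\]
They are $O(|k|^{-1-\alpha})$ by \eqref{eq:L1}. The numbers $\phi_p(\frac{p+1}2+k)$ are the Fourier coefficients of $f^{p,0}$. For $|\theta|<2\pi$, write
\begin{align}
f^{p,\alpha}(\theta)&=|\theta|^\alpha\left(\frac{\sin(\theta/2)}{\theta/2}\right)^{p+1}+(2\sin(\theta/2))^{p+1}\rho(\theta),\label{eq:fsplit}\\
\rho(\theta)&:=\sum_{l\ge1}(-1)^{(l-1)(p+1)}\Big[(2l\pi-\theta)^{\alpha-p-1}+(-1)^{p+1}(2l\pi+\theta)^{\alpha-p-1}\Big].\notag
\end{align}
For $0\le\alpha<p$ we have $\rho\ge0$ on $[0,\pi]$, as observed in \cite{MDMS}: the terms are positive for odd $p$, and alternate with decreasing size for even $p$. In particular, $f^{p,0}>0$.

\begin{lemma}\label{lem:factor}
There is a power series $F$ with real coefficients such that
\[
f^{p,\alpha}(\theta)=F(\ee^{\ii\theta})F(\ee^{-\ii\theta}),\qquad F(1)=0.
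\]
The coefficients of $F$ and of $(1-z)/F$ are absolutely summable, and $1/F=\sum_{k\ge0}\gamma_kz^k$ with
\begin{equation}\label{eq:gamma}
|\gamma_k|\le C(1+k)^{\Re\alpha/2-1}.
\end{equation}
If $p\ge4$, this also holds for $\alpha=2$. In that case the $\gamma_k$ extend holomorphically in $\alpha$, with the bound \eqref{eq:gamma}, to a connected neighborhood $\mathcal N$ of $[1,2]$ in the strip $\frac12<\Re\alpha<\frac52$.
\end{lemma}

\begin{proof}
The last term in \eqref{eq:fsplit} is smooth and even. It vanishes at $0$ to order at least $p+1$, hence to order at least $m$. Therefore the even periodic function $g:=f^{p,\alpha}/|2\sin(\theta/2)|^\alpha$ is, near $0$, the sum of a smooth function and $|\theta|^{q}$ times a smooth function. Since $q>2$, it is of class $C^2$, and it is positive by \eqref{eq:fsplit}. So the Fourier coefficients $a_k$ of $\log g$ are $O(k^{-2})$. Set
\[
F(z):=(1-z)^{\alpha/2}g_+(z),\qquad g_+(z):=\exp\Big(\frac{a_0}2+\sum_{k\ge1}a_kz^k\Big).
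\]
The power series with coefficients $O(k^{-2})$ form a Banach algebra, which thus contains $g_+$ and $1/g_+$. The coefficients of $(1-z)^b$ are $O(k^{-\Re b-1})$, and the bounds follow by convolution.

For $p\ge4$ we have $\Re q>3$ in the strip, and $\alpha\mapsto g$ is holomorphic there with values in $C^2$. As $\Re g>0$ for $\alpha$ near $[1,2]$, every step of the construction is holomorphic, with locally uniform bounds.
\end{proof}

Let $U$ be the lower triangular Toeplitz matrix formed from the coefficients of $F$. Then
\begin{equation}\label{eq:UU}
\big[LB_{p+j}(\tau_{p+i})\big]_{i,j\ge0}=U^TU .
\end{equation}

\begin{lemma}\label{lem:liouville}
Let $I=\ZZ$ or $I=\NN_0$, and let $\Re\mu_0\ge0$, $\mu_1\ge0$, $(\mu_0,\mu_1)\ne(0,0)$. Suppose that $W=\sum_{j\in I}c_j\phi_p(\cdot-j)$ is bounded and that $\mu_0W+\mu_1LW=0$ on $\frac{p+1}2+I$. If $I=\ZZ$ and $\mu_0=0$, then $W$ is constant. In all other cases $W=0$.
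\end{lemma}

\begin{proof}
If $\mu_0\ne0$, the function $\mu_0f^{p,0}+\mu_1f^{p,\alpha}$ has no zeros and has non-negative real part, so Theorem~\ref{thm:WK} applies.

Let $\mu_0=0$. By Lemma~\ref{lem:factor}, $|1-\ee^{\ii\theta}|^2/f^{p,\alpha}$ has summable Fourier coefficients. If $I=\ZZ$, convolving the equations with them shows that the second differences of $c$ vanish. Being bounded, $c$ is constant. If $I=\NN_0$, multiply $U^TUc=0$ by the upper triangular Toeplitz matrix of $(1-z)/F$. This shows that $Uc$ is a constant sequence, say $w$, so $F(z)\sum_jc_jz^j=w/(1-z)$. The left-hand side is $o(1/(1-z))$ as $z\uparrow1$. Hence $w=0$ and $c=0$.
\end{proof}

\section{The boundary determinant}\label{sec:det}

We now include the boundary B-splines $B_1,\dots,B_{p-1}$. For $1\le k\le p-1$ define
\begin{equation}\label{eq:psi}
y_i:=LB_k(\tau_{p+i}),\quad w_i:=\sum_{l\ge0}\gamma_ly_{i+l},\quad c_j:=\sum_{i=0}^j\gamma_{j-i}w_i,\quad \psi_k:=B_k-\sum_{j\ge0}c_jB_{p+j}.
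\end{equation}
Since $y_i=O(i^{-1-\alpha})$, the bound \eqref{eq:gamma} gives $w_i=O(i^{-1-\alpha/2})$ and then $c_j\to0$. All sums converge absolutely, and $U^Tw=y$, $Uc=w$. By \eqref{eq:UU}, $L\psi_k(\tau_j)=0$ for all $j\ge p$.

\begin{definition}
The boundary determinant and the exceptional set are
\[
\Delta_p(\alpha,\boldsymbol\sigma):=\det\big[L\psi_k(\sigma_i)\big]_{i,k=1}^{p-1},\qquad E_p:=\{\alpha\in(1,2):\Delta_p(\alpha,\boldsymbol\tau)=0\}.
\]
A scheme is admissible if it is (S) with $\alpha\notin E_p$, or (P) with $\Delta_p(\alpha,\boldsymbol\sigma)\ne0$, or (R).
\end{definition}

\begin{lemma}\label{lem:null}
We have $\Delta_p(\alpha,\boldsymbol\sigma)=0$ if and only if there is a nonzero $W\in\Sp_+$ such that $LW$ vanishes at $\sigma_1,\dots,\sigma_{p-1}$ and at all $\tau_j$, $j\ge p$. The coefficients of such a $W$ tend to zero.
\end{lemma}

\begin{proof}
Let $W=\sum_ja_jB_j\in\Sp_+$ satisfy $LW(\tau_j)=0$ for $j\ge p$. Lemma~\ref{lem:liouville}, applied to $W-\sum_{k<p}a_k\psi_k$, gives $W=\sum_{k<p}a_k\psi_k$. The $\psi_k$ are linearly independent, and both claims follow.
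\end{proof}

To show that $E_p$ is finite we will continue $\Delta_p$ analytically to $\alpha=2$, where $L=-{\rm d}^2/{\rm d}x^2$ and zeros can be counted.

\begin{lemma}\label{lem:two}
Let $p\ge4$ and $k:=p-2$. Let $w$ be a bounded real spline of degree $k$ and class $C^{k-1}$ on $[0,\infty)$, with integer knots. If $w(\tau_j)=0$ for all $j\ge1$, then $w=0$.
\end{lemma}

\begin{proof}
Suppose that $w\ne0$. Its B-spline coefficients are bounded and eventually satisfy a recurrence with constant coefficients. No characteristic root has modulus one, because $f^{k,0}>0$. Hence the coefficients tend to zero.

If $w$ vanishes on a cell $[b,b+1]$, then on $[0,b]$ it is a combination of the B-splines with supports $[(j-1-k)_+,j]$, $1\le j\le b$. By \eqref{eq:tau} and the Schoenberg--Whitney theorem, it vanishes on $[0,b]$. Thus there is an integer $a\ge0$ such that $w=0$ on $[0,a)$ and $w$ vanishes on no subinterval of $(a,\infty)$. Let $l$ be the number of points $\tau_j\le a$. Then $l\le a+\frac{p-1}2$, and $l=0$ if $a=0$.

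Fix $i\ge l+p$ with $\tau_i>a+k$. In each interval $(\tau_j,\tau_{j+1})$ with $l<j<i$, the derivative $w'$ takes both signs. So $w'$ alternates strictly at some $i-l$ points of $(a,\tau_i)$.

For large $N$ put $X:=\tau_N$, so that $2X=2N-p+1$. Let $w_N$ consist of the terms of the B-spline series of $w$ that are supported in $[0,X]$; then $w_N\to w$ uniformly. On $[0,2X]$ consider
\[
Z:=w_N+w_N(2X-\cdot)+\varepsilon\mathcal E,\qquad \mathcal E:=\sum_{j=a}^{2X-a-k-1}(-1)^j\phi_k(\cdot-j).
\]
Since $2X-k-1$ is even, $Z$ is symmetric about $X$. At $\tau_i,\tau_i+1,\dots,2X-\tau_i$ the function $\mathcal E$ takes the values $\pm f^{k,0}(\pi)$ alternately.

Choose $|\varepsilon|>0$ so small, independently of $N$, that $Z'$ has the sign of $w'$ at the $i-l$ selected points. For large $N$, $Z$ alternates at $\tau_i,\dots,2X-\tau_i$, so $Z'$ alternates at $2(N-i)$ intermediate points. Choose the sign of $\varepsilon$ so that this alternation continues the previous one. By symmetry it also continues through the mirror images of the selected points. Altogether, $Z'$ alternates at $2(N-l)$ points.

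If $a=0$, then $Z'$ is a combination of $2X+k-1=2N-2$ B-splines, a contradiction. If $a\ge1$, then $Z'$ is supported in $[a,2X-a]$ and is a combination of $2X-2a-k+1=2N-2a-2p+4$ B-splines. This is again a contradiction, since $2(N-l)\ge2N-2a-p+1$ and $p>3$.
\end{proof}

For the two lowest degrees the signs of the matrix entries suffice.

\begin{lemma}\label{lem:low}
Let $p\in\{2,3\}$. Then $LB_j(\tau_i)<0$ for $i\ne j$, and $\sum_{j\ge1}LB_j(\tau_i)>0$ for every $i\ge1$.
\end{lemma}

\begin{proof}
The function $Y:=\sum_{j\ge1}B_j$ equals $1-(1-x)_+^p$ for $x>0$. By \eqref{eq:L1}, $LY(\tau_i)>0$ if $\tau_i\ge1$, and $LB_j(\tau_i)<0$ if $B_j(\tau_i)=0$. Up to translation and reflection of $\phi_p$, only the cases in the table below remain.

Put $\beta:=p-\alpha\in(p-2,p-1)$. Repeated integration by parts in \eqref{eq:L2} shows that $-Lv$ is a positive multiple of the convolution of $\operatorname{sign}(x)^{p+1}|x|^\beta$ with the distribution $v^{(p+1)}$. Let $\dir_j$ be the Dirac mass at $j$. For $p=2$,
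\[
B_1'''=2\dir_0'-3\dir_0+4\dir_1-\dir_2,\qquad Y'''=2\dir_0'-2\dir_0+2\dir_1,
\]
and for $p=3$,
\begin{gather*}
B_1^{(4)}=3\dir_0''-9\dir_0'+\tfrac{21}2\dir_0-12\dir_1+\tfrac32\dir_2,\qquad
B_2^{(4)}=3\dir_0'-\tfrac{11}2\dir_0+9\dir_1-\tfrac92\dir_2+\dir_3,\\
Y^{(4)}=3\dir_0''-6\dir_0'+6\dir_0-6\dir_1 .
\end{gather*}
In both cases $B_p^{(p+1)}=\sum_j(-1)^j\binom{p+1}j\dir_j$. We obtain the following values.
\[
\begin{array}{c|c|c|l}
p&v&x&-Lv(x),\text{ up to a positive factor}\\\hline
2&B_1&3/2&G_1:=5-3^\beta(3-4\beta/3)\\
2&B_2&1/2&G_2:=4-3\cdot3^\beta+5^\beta\\
2&Y&1/2&4\beta-4\\\hline
3&B_1&1&3(\beta-2)^2\\
3&B_2&2&G_3:=10-2^{\beta-1}(11-3\beta)\\
3&B_3&1&G_4:=7-4\cdot2^\beta+3^\beta\\
3&B_2&1/3&G_5:=9\beta-\frac{11}2+9\cdot2^\beta-\frac92\cdot5^\beta+8^\beta\\
3&B_3&1/3&G_6:=1-4\cdot2^\beta+6\cdot5^\beta-4\cdot8^\beta+11^\beta\\
3&Y&1/3&G_7:=27\beta^2-45\beta+6-6\cdot2^\beta
\end{array}
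\]
Every entry vanishes at $\beta=p-1$. On $[p-2,p-1]$ the functions $G_1$ and $G_3$ are decreasing, while $3^{-\beta}G_2$ and $2^{-\beta}G_4$ are convex with negative derivative at the right end. Hence $G_1,\dots,G_4>0$. The function $G_7$ is convex on $[1,2]$ and $G_7(1)<0$, so $G_7<0$.

By Rolle's theorem, $G_5$ and $G_6$ have at most four real zeros, counted with multiplicity. Both vanish at $0$ and $2$, are positive at $1$ and $3$, and are negative at $5/2$, where their values are about $-2.6$ and $-9.0$. This accounts for three zeros. The function $G_5$ has opposite signs at $\pm\infty$, so it has no further zero. The fourth zero of $G_6$ lies below $-1$, because $G_6(-1)<0<G_6(-\infty)$. Thus both are positive on $(1,2)$.
\end{proof}

The preceding lemmas lead to the following description of the admissible schemes.

\begin{theorem}\label{thm:det}
The set $E_p$ is finite for every $p\ge2$, and $E_2=E_3=\emptyset$. For every $p\ge2$ and every $\alpha\in(1,2)$, we have $\Delta_p(\alpha,\boldsymbol\sigma)\ne0$ for all $\boldsymbol\sigma$ in an open subset of $(0,\infty)^{p-1}$ of full measure.
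\end{theorem}

\begin{proof}
Let $p\le3$. By Lemma~\ref{lem:low}, each row of $[LB_j(\tau_i)]$ is strictly diagonally dominant. A nonzero null vector that tends to zero has an entry of largest modulus, and the corresponding row gives a contradiction. Hence $E_p=\emptyset$ by Lemma~\ref{lem:null}.

Let $p\ge4$. For $x>0$ and $B=B_j$, write
\[
LB(x)=\alpha\kappa\int_0^\infty\frac{2B(x)-B(x+z)-B(x-z)+B''(x)z^2\mathbf 1_{z<1}}{z^{1+\alpha}}\dd z-\frac{\alpha\kappa}{2-\alpha}B''(x).
\]
This is holomorphic for $0<\Re\alpha<3$, equals $-B''(x)$ at $\alpha=2$, and decays like $|x-j|^{-1-\Re\alpha}$ away from the support. For $\alpha\in\mathcal N$, formulas \eqref{eq:gamma} and \eqref{eq:psi} give $w_i=O(i^{-1-\Re\alpha/2})$ and $c_j=O(j^{1/4})$, locally uniformly in $\alpha$. So the series for $L\psi_k(\tau_i)$ converge locally uniformly, and $\Delta_p(\cdot,\boldsymbol\tau)$ is holomorphic in $\mathcal N$.

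At $\alpha=2$ the $\gamma_k$, and hence the $\psi_k$, are bounded, and $\psi_k''(\tau_j)=0$ for $j\ge p$. If $\Delta_p(2,\boldsymbol\tau)=0$, a nontrivial real combination $W$ of the $\psi_k$ satisfies $W''(\tau_j)=0$ for all $j\ge1$. By Lemma~\ref{lem:two}, $W$ is affine on $[0,\infty)$. As it is bounded and $W(0)=0$, it vanishes, which is impossible. Thus $\Delta_p(\cdot,\boldsymbol\tau)$ is not identically zero, and it has finitely many zeros in $[1,2]$.

For the last claim, let $W\in\Sp_+$. Then $W^{(p+1)}=\sum_{j\ge1}a_j\dir_j+\sum_{l<p}a_l'\dir_0^{(l)}$ with bounded $a_j$. On an open cell $(i,i+1)$, $i\ge0$,
\[
(LW)^{(p+1)}(x)=-\alpha\kappa\Big(\sum_{j\ge1}a_j|x-j|^{-1-\alpha}+\sum_{l<p}a_l'\frac{{\rm d}^l}{{\rm d}x^l}x^{-1-\alpha}\Big).
\]
The right-hand side is analytic on the cell and continues analytically to the upper half-plane. If $LW=0$ on the cell, the continuation vanishes. Letting $x$ approach each integer then shows that all $a_j$ and $a_l'$ vanish, so $W=0$. Therefore $L\psi_1,\dots,L\psi_{p-1}$ are analytic and linearly independent on every cell. Choosing the $\sigma_i$ one at a time, we see that $\Delta_p(\alpha,\cdot)$ is a nonzero analytic function on every product of open cells. Its zero set there is relatively closed and has measure zero.
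\end{proof}

\section{Stability in the maximum norm}\label{sec:stab}

The goal of this section is to show that the residual of a spline is controlled everywhere by its values at the collocation points. We first need an estimate for the continuous problem.

\begin{lemma}\label{lem:apriori}
There is $0<\delta_*<\min\{\kappa,\frac12\}$ with the following property. Let $\lambda\in\Sigma_{\delta_*}$, and let $v\in C(\RR)\cap C^{1,1}_{\rm loc}(\Omega)$ vanish outside $\Omega$ and satisfy $\|(\lambda+L)v\|_\lambda\le1$. Then $\|v\|_\infty\le C$, and for $x\in\Omega$ and $|y-x|,|z-x|\le\ell(x)/4$,
\begin{equation}\label{eq:holder}
\ell(x)|v'(y)|\le C,\qquad \ell(x)^\alpha|v'(y)-v'(z)|\le C|y-z|^{\alpha-1}.
\end{equation}
\end{lemma}

\begin{proof}
Assume $v\ne0$ and let $|v|$ be maximal at $x$. Put $V(t):=v(x+\ell(x)t)/v(x)$, $\mu:=\lambda\ell(x)^\alpha$, $R:=d(x)/\ell(x)$ and $\varepsilon:=\|v\|_\infty^{-1}+\delta_*$. Then $|\mu|+R^{-\alpha}=1$, $\Re\mu\ge-\delta_*$, and $|(\mu+L)V|\le4\varepsilon$ on $[-\frac12,\frac12]$. Taking real parts at $t=0$ gives
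\[
\alpha\kappa\int_\RR\frac{1-\Re V(t)}{|t|^{1+\alpha}}\dd t\le\varepsilon .
\]
The integrand is non-negative, and $V$ vanishes on a half-line at distance $R$ from $0$. Hence $\kappa R^{-\alpha}\le\varepsilon$.

Fix $\varphi\in C_c^\infty(-\frac12,\frac12)$ with integral $1$. We have $\int L\varphi=0$, $|(\mu+L)\varphi|\le C(1+|t|)^{-1-\alpha}$ and $|1-V|^2\le2(1-\Re V)$. By the Cauchy--Schwarz inequality,
\[
|\mu|=\Big|\int\varphi\,(\mu+L)V+\int(1-V)(\mu+L)\varphi\Big|\le C(\varepsilon+\sqrt\varepsilon).
\]
So $1\le C(\varepsilon+\sqrt\varepsilon)$ with $C$ depending only on $\alpha$. For small $\delta_*$ this bounds $\|v\|_\infty$. It follows that $\ell^\alpha|Lv|\le C$. Theorem~\ref{thm:RS}, rescaled to an interval with center $x\in\Omega$ and radius $\ell(x)/2$, gives \eqref{eq:holder}.
\end{proof}

\begin{theorem}\label{thm:stab}
For every admissible scheme there are $\delta\in(0,\delta_*]$ and $C$ such that the following holds. Let the mesh be $\delta$-regular and let $\lambda\in\Sigma_\delta$. For (S) and (P), assume also that $|\lambda|\max\{h_1,h_n\}^\alpha\le\delta$. Then
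\begin{equation}\label{eq:stab}
\|v\|_\infty+\|(\lambda+L)v\|_\lambda\le C\,|(\lambda+L)v|_\lambda,\qquad v\in\Sp_n .
\end{equation}
In particular, \eqref{eq:coll} has a unique solution, and
\begin{equation}\label{eq:resolvent}
\|u_n\|_\infty\le\frac{C}{1+|\lambda|}\max_\eta|s(\eta)| .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:apriori} it suffices to bound $\|(\lambda+L)v\|_\lambda$, which is finite by \eqref{eq:split}. If the claim is false, there are sequences of numbers $\delta\to0$ and of corresponding meshes, parameters $\lambda$ and splines $v$ such that
\[
\|(\lambda+L)v\|_\lambda=1,\qquad |(\lambda+L)v|_\lambda\to0 .
\]
We omit the sequence index and pass to subsequences freely. Choose $y\in\Omega$ with
\begin{equation}\label{eq:bad}
\ell^\alpha|(\lambda+L)v(y)|\ge\tfrac12,\qquad\text{where now }\ell:=\ell(y).
\end{equation}
By reflection we may assume $y\le\frac12$. Let $x_j\le y<x_{j+1}$ and $h:=h_{j+1}$. Then $h\to0$ and $n-j\to\infty$. For fixed $k$, the rescaled knot $(x_{j+k}-x_j)/h$ tends to $k$ whenever it is defined. Consequently, a locally bounded sequence of rescaled splines has a subsequence whose polynomial pieces converge. The limit is a spline with integer knots, and the second derivatives of the pieces are locally bounded along the subsequence.

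\emph{Case 1: $\ell/h\to\infty$.} Then $j\to\infty$, since $y\ge\ell$. Put $R:=\ell/(8h)$ and
\[
V(t):=(\ell/h)^\alpha\big(v(x_j+ht)-v(x_j)-ht\,v'(x_j)\big).
\]
By \eqref{eq:holder}, $|V'(t)-V'(t')|\le C|t-t'|^{\alpha-1}$ for $|t|,|t'|\le2R-1$. Hence $V$ converges in $C^1_{\rm loc}$ to a cardinal spline $W$ with
\begin{equation}\label{eq:Wholder}
|W'(t)-W'(t')|\le C|t-t'|^{\alpha-1},\qquad t,t'\in\RR .
\end{equation}
Split \eqref{eq:L2} at $b:=\ell/8$ and integrate the outer part by parts. For $x=x_j+ht$ this gives
\begin{gather*}
\ell^\alpha(\lambda+L)v(x)=\kappa\int_0^R\frac{V'(t-z)-V'(t+z)}{z^\alpha}\dd z+\Theta(x),\\
\Theta(x):=\ell^\alpha\Big(\lambda v(x)+\kappa\frac{v(x-b)+v(x+b)}{b^\alpha}-\alpha\kappa\int_{|z-x|>b}\frac{v(z)}{|z-x|^{1+\alpha}}\dd z\Big).
\end{gather*}
By Lemma~\ref{lem:apriori}, $|\Theta'(x)|\le C/\ell$ for $|x-y|\le b$. So the oscillation of $\Theta$ over a bounded range of $t$ tends to zero. Take two sequences of points whose rescaled coordinates converge to $t$ and $t'$. The difference of the values of $\ell^\alpha(\lambda+L)v$ at these points converges to
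\[
H(t,t'):=\kappa\int_0^\infty\frac{W'(t-z)-W'(t'-z)-W'(t+z)+W'(t'+z)}{z^\alpha}\dd z .
\]
Indeed, the integrands are dominated by $C\min\{z,1\}z^{-\alpha}$. This follows from the local bound on $V''$ for $z\le1$ and from the H\"older bound for $z\ge1$.

The rescaled collocation points converge to the lattice $\frac{p+1}2+\ZZ$, so $H$ vanishes on pairs of lattice points. By \eqref{eq:Wholder}, the cardinal spline $Z:=W(\cdot+2)-2W(\cdot+1)+W$ is bounded and Lipschitz. On the lattice,
\[
LZ(t)=H(t+2,t+1)-H(t+1,t)=0 .
\]
By Lemma~\ref{lem:liouville}, $Z$ is constant. The coefficients of $W$ therefore have constant second differences, so $W''$ is constant. Since $\alpha<2$, \eqref{eq:Wholder} forces $W''=0$, and thus $H\equiv0$. Comparing $y$ with a nearest collocation point now contradicts \eqref{eq:bad}.

\emph{Case 2: $\ell/h$ is bounded.} We may assume that either $j\to\infty$ or $j$ is constant. Put $x_*:=x_j$ in the first situation and $x_*:=0$ in the second. The functions $V(t):=v(x_*+ht)$ are uniformly bounded. They converge locally uniformly to a bounded cardinal spline $W$, or to some $W\in\Sp_+$, respectively. Let $\mu:=\lambda h^\alpha$. We may assume that $(\mu,1)/(1+|\mu|)\to(\mu_0,\mu_1)$, where $\Re\mu_0\ge0$ and $|\mu_0|+\mu_1=1$.

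For collocation points $\eta=x_*+ht$ with $t$ bounded, we have $(h/\ell(\eta))^\alpha\le C(1+|\mu|)$. Hence $(\mu+L)V(t)=o(1+|\mu|)$. Dominated convergence in \eqref{eq:L1} gives $\mu_0W+\mu_1LW=0$ at all limits of rescaled collocation points. This implies $W=0$:
\begin{itemize}
\item If $j\to\infty$, then $d(y)/h\to\infty$. As $\ell/h$ is bounded, $\mu_0\ne0$, and Lemma~\ref{lem:liouville} applies with $I=\ZZ$.
\item If $j$ is constant and the scheme is (R), then $W$ is of class $C^{p-1}$ on $\RR$ and involves only $B_p,B_{p+1},\dots$. Lemma~\ref{lem:liouville} applies with $I=\NN_0$.
\item If $j$ is constant and the scheme is (S) or (P), then $\mu_0=0$ by hypothesis, and Lemma~\ref{lem:null} applies.
\end{itemize}
Write $y=x_*+ht$ and $a:=\ell/h$; both $t$ and $a$ are bounded. Since $\ell\le d(y)$, the function $V$ is $C^{1,1}$ on $(t-a,t+a)$. For every fixed large $b$, \eqref{eq:split} gives
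\[
\ell^\alpha|(\lambda+L)v(y)|\le|V(t)|+a^\alpha|LV(t)|\le C\Big(a^2\sup_{|z-t|<a}|V''(z)|+\sup_{|z-t|\le b}|V(z)|+(a/b)^\alpha\Big).
\]
The first two terms tend to zero, because the polynomial pieces of $V$ do. For large $b$ this contradicts \eqref{eq:bad}.

This proves \eqref{eq:stab}. The system \eqref{eq:coll} is square, so it is uniquely solvable. Finally, \eqref{eq:resolvent} follows from $(1+|\lambda|)\ell(\eta)^\alpha\le1$.
\end{proof}

Combining the theorem with the equivalence of spline and coefficient norms, and with the bound $\|A_n^{p,\alpha}\|_\infty\le Cn^\alpha$ from \cite[Lemmas~6.2 and~6.3]{MDMS}, we obtain the following.

\begin{corollary}
Let $\alpha\notin E_p$. For all large $n$, the matrix $A_n^{p,\alpha}=[LN_j(\eta_i)]_{i,j=2}^{n+p-1}$ on the uniform mesh is invertible. In the infinity-norm, its inverse is bounded independently of $n$ and its condition number is $O(n^\alpha)$.
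\end{corollary}

The determinant condition is also necessary for \eqref{eq:stab}.

\begin{proposition}\label{prop:nec}
If $\Delta_p(\alpha,\boldsymbol\sigma)=0$, then (P) does not satisfy \eqref{eq:stab} with a constant independent of $n$, even for $\lambda=0$ and uniform meshes. In particular, this applies to (S) when $\alpha\in E_p$.
\end{proposition}

\begin{proof}
For $\lambda=0$ the estimate is invariant under dilation, so we work on $(0,n)$ with integer knots. Take $W=\sum_jc_jB_j$ from Lemma~\ref{lem:null}, and let $v:=\sum_{j<n}c_jB_j$ and $\varepsilon_n:=\sup_{j\ge n/2}|c_j|$. Then $v$ is a trial function, $\|v\|_\infty\ge c$ for large $n$, and $\varepsilon_n\to0$. Fix a large constant $C_0$. At collocation points $\eta\le n-C_0$,
\[
|Lv(\eta)|=|L(W-v)(\eta)|\le C\varepsilon_n(n-\eta)^{-\alpha}.
\]
At the remaining ones, $|Lv(\eta)|\le C(\varepsilon_n+n^{-\alpha})$ by \eqref{eq:split}. Hence $|Lv|_0\to0$.
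\end{proof}

\section{Approximation order}\label{sec:order}

We now combine stability with consistency. If $u$ solves \eqref{eq:FDE} and $v\in\Sp_n$, then \eqref{eq:stab} applied to $u_n-v$ gives
\begin{equation}\label{eq:cea}
\|u-u_n\|_\infty\le C\Big(\|u-v\|_\infty+\max_\eta d(\eta)^\alpha|L(u-v)(\eta)|\Big).
\end{equation}
We take for $v$ the de Boor--Fix quasi-interpolant $Qu$ \cite{dBF}. Its $i$-th coefficient is the $i$-th B-spline coefficient of the Taylor polynomial of degree $p$ of $u$ at the Greville abscissa $\eta_i$. Only the B-splines belonging to $\Sp_n$ are kept. By locality and polynomial reproduction, on a cell $I$ of length $h$,
\begin{equation}\label{eq:Q}
\|(u-Qu)^{(k)}\|_{L^\infty(I)}\le Ch^{p+1-k}\|u^{(p+1)}\|_{L^\infty(\tilde I)},\qquad k=0,1,2,
\end{equation}
where $\tilde I$ consists of $I$ and up to $p$ cells on each side. This holds for all cells except possibly the first and last $p$. For (S) and (P) it holds there too if $u\in C^{p+1}[0,1]$, because the omitted coefficients are $u(0)=u(1)=0$.

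We begin with integer knots. For $k\ge2$ let
\[
b_k(t):=-\sum_{l\ne0}\frac{\ee^{2\pi\ii lt}}{(2\pi\ii l)^k}
\]
be the periodic Bernoulli function divided by $k!$. With $\zeta$ the Riemann zeta function, set
\begin{equation}\label{eq:K}
K_{p,\alpha}:=\frac{2\zeta(q)}{(2\pi)^q}\times\begin{cases}(q-1)(1-2^{1-q}),&p\text{ even},\\1,&p\text{ odd}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:bern}
Let $Q_0$ be the quasi-interpolant on the knots $\ZZ$. For $\tau\in\frac{p+1}2+\ZZ$ put $P_k:=(\mathrm{Id}-Q_0)[(\cdot-\tau)^k/k!]$. Then $P_{p+1}-b_{p+1}$ is constant and $|P_{p+2}(t)|\le C(1+|t-\tau|)$. Moreover, $LP_k(\tau)=0$ for $k<m$, and $LP_m(\tau)=-(-1)^{m/2}K_{p,\alpha}$.
\end{lemma}

\begin{proof}
We have $P_k=0$ for $k\le p$, and $Q_0$ commutes with integer shifts. Hence $P_{p+1}$ is $1$-periodic and $P_{p+2}(t+1)-P_{p+2}(t)=P_{p+1}(t)$. The functions
\[
P_{p+1}-b_{p+1},\qquad P_{p+2}-(t-\tau)b_{p+1}+(p+1)b_{p+2}
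\]
are of class $C^{p-1}$ and have zero derivative of order $p+1$ in each cell, so they are cardinal splines. The first is periodic and therefore constant. The second has constant first differences and is therefore affine.

The operator $L$ annihilates affine functions. It maps $\ee^{\ii\theta t}$ to $|\theta|^\alpha\ee^{\ii\theta t}$, and its value on $(t-\tau)\ee^{\ii\theta t}$ at $t=\tau$ is $\alpha|\theta|^\alpha(\ii\theta)^{-1}\ee^{\ii\theta\tau}$. Since $p>\alpha$, it can be applied to the Fourier series term by term. This gives $LP_{p+2}(\tau)=(\alpha-p-1)Lb_{p+2}(\tau)$ and
\[
Lb_m(\tau)=-(-1)^{m/2}\frac{2}{(2\pi)^q}\sum_{l\ge1}\frac{\cos(2\pi l\tau)}{l^q}.
\]
For odd $p$ the last sum is $\zeta(q)$. For even $p$ it is $-(1-2^{1-q})\zeta(q)$, and $Lb_{p+1}(\tau)=0$ because $b_{p+1}$ is odd about $\tau$.
\end{proof}

\subsection{Smooth sources and graded meshes}

A smooth source generally produces a solution that behaves like $d^{\alpha/2}$. Weighted derivative bounds of this kind are known for $\lambda=0$ \cite{RS14}. We need their dependence on $\lambda$.

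\begin{lemma}\label{lem:reg}
If $\lambda\in\Sigma_{\delta_*}$ and $s\in C^{p+3}[0,1]$, the solution of \eqref{eq:FDE} belongs to $C^{p+2}(\Omega)$ and
\[
|u^{(k)}(x)|\le C(1+|\lambda|)^{-1/2}\,d(x)^{\alpha/2-k}\,\|s\|_{C^{p+3}},\qquad 0\le k\le p+2 .
\]
\end{lemma}

\begin{proof}
We start with an interior estimate. Let $V$ be bounded and satisfy $(\mu+L)V=g$ in $(-1,1)$, with $\mu\in\Sigma_{1/2}$. Put $M:=\sup_t|V(t)|(1+|t|)^{-\alpha/2}$. Take $\varphi,\tilde\varphi\in C_c^\infty(-1,1)$ with $\tilde\varphi=1$ near the support of $\varphi$. Then
\[
(1+\mu+L)(\varphi V)=\varphi g+\varphi V+[L,\varphi](\tilde\varphi V)-\varphi L\big((1-\tilde\varphi)V\big).
\]
Every Sobolev norm of the last term is $O(M)$. The commutator maps $H^k$ to $H^{k+1-\alpha}$, because $\big||\theta|^\alpha-|\theta'|^\alpha\big|\le C|\theta-\theta'|(|\theta|+|\theta'|)^{\alpha-1}$. Since $|1+\mu+|\theta|^\alpha|\ge c(1+|\mu|+|\theta|^\alpha)$, we get
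\[
\|\varphi V\|_{H^{k+1}}\le C\big((1+|\mu|)^{-1}\|\varphi g\|_{H^{k+1}}+\|\tilde\varphi V\|_{H^k}+M\big).
\]
Iteration with nested cut-offs, followed by the Sobolev embedding, yields
\begin{equation}\label{eq:int}
\|V\|_{C^{p+2}[-1/2,1/2]}\le C\big((1+|\mu|)^{-1}\|g\|_{C^{p+3}[-1,1]}+M\big).
\end{equation}
In particular, $u\in C^{p+2}(\Omega)$.

Now let $\|s\|_{C^{p+3}}=1$ and $A:=1+|\lambda|$. Lemma~\ref{lem:apriori} gives $|u|\le C/A$, so $|Lu|\le C$ in $\Omega$. The function $\tilde u(t):=Au(A^{-1/\alpha}t)$ vanishes for $t\le0$, is bounded by $C$, and satisfies $|L\tilde u|\le C$ on $(0,1)$. Compare its real and imaginary parts with large multiples of $\pm\big(t_+^{\alpha/2}+(t(1-t))_+^{\alpha/2}\big)$. By \eqref{eq:barrier}, and because \eqref{eq:L1} is non-positive at a global minimum, we obtain $|\tilde u(t)|\le Ct^{\alpha/2}$ for $t>0$. The same argument at the other end gives the claim for $k=0$.

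Finally, apply \eqref{eq:int} to $V(t)=u(x+d(x)t)$, with $\mu=\lambda d(x)^\alpha$ and $g(t)=d(x)^\alpha s(x+d(x)t)$. Both $M$ and $d(x)^\alpha/(1+|\mu|)$ are at most $CA^{-1/2}d(x)^{\alpha/2}$, which gives the claim for all $k$.
\end{proof}

For fixed $r\ge1$ and $J\ge1$ we use the graded mesh $x_j=\chi(j)$, where
\begin{equation}\label{eq:graded}
\chi(t):=\frac12\,\frac{(t+J)^r-J^r}{(n/2+J)^r-J^r},\qquad \chi(n-t):=1-\chi(t),\qquad 0\le t\le\frac n2 .
\end{equation}
It is uniform for $r=1$. Since $|\chi''|\le(r-1)\chi'/J$, it is $\delta$-regular whenever $J\ge(r-1)/\delta$ and $n\ge1/\delta$.

\begin{lemma}\label{lem:cons}
Let $u$ vanish outside $\Omega$ and satisfy $|u^{(k)}|\le d^{\alpha/2-k}$ in $\Omega$ for $0\le k\le p+2$. On the mesh \eqref{eq:graded}, for each of the three schemes, $e:=u-Qu$ satisfies
\[
\|e\|_\infty+\max_\eta d(\eta)^\alpha|Le(\eta)|\le C\varepsilon_n,\qquad \varepsilon_n:=n^{-\min\{q,\,r\alpha/2\}}.
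\]
\end{lemma}

\begin{proof}
Write $\langle t\rangle:=1+\min\{t,n-t\}$. Then $\chi'(t)\asymp n^{-r}\langle t\rangle^{r-1}$ and $|\chi''(t)|\le C\chi'(t)/\langle t\rangle$. If $\min\{t,n-t\}\ge c$, then also $d(\chi(t))\asymp\langle t\rangle\chi'(t)$. The function
\[
M(t):=(\langle t\rangle/n)^{r\alpha/2}\langle t\rangle^{-p-1}
\quad\text{satisfies}\quad M(t)\langle t\rangle^{p+1-q}\le C\varepsilon_n .
\]
By \eqref{eq:Q}, $\chi'(t)^k|e^{(k)}(\chi(t))|\le CM(t)$ for $k\le2$, outside the first and last $p+1$ cells. In those cells we estimate $u$ and $Qu$ separately, noting that the coefficients involved are $O(n^{-r\alpha/2})$. This gives the same bound everywhere for $k=0$, and for $\min\{t,n-t\}\ge c$ if $k=1,2$. As $q<p+1$, it follows that $\|e\|_\infty\le C\varepsilon_n$.

By symmetry, consider a collocation point $\eta=\chi(t_1)\le\frac12$, and put $h:=\chi'(t_1)$ and $M:=M(t_1)$. Estimate \eqref{eq:split} with $a=ch$ and $b=\eta/2$ gives
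\[
\eta^\alpha|Le(\eta)|\le C\big(M\langle t_1\rangle^\alpha+\varepsilon_n\big).
\]
This proves the claim if $p$ is odd or if $t_1$ is bounded.

Let $p$ be even and $t_1$ large. We must gain a factor $1/t_1$. The point $\eta$ is the mean of $p$ values of $\chi$ at integers placed symmetrically about a half-integer $t_0$. Hence $t_1=t_0+O(1/t_0)$. Consider a cell $[x_k,x_{k+1}]$ with $|k-t_0|\le t_0/2+2$. In the variable $y=(x-x_k)/h_{k+1}$, its neighboring knots are within $O(1/t_0)$ of the integers. The polynomial pieces of $Q[y^{p+1}]$ depend smoothly on the knots. Taylor expansion of $u$ and \eqref{eq:Q} therefore give
\[
e(x_k+h_{k+1}y)=h_{k+1}^{p+1}u^{(p+1)}(x_k)\,P_{p+1}(y)+O(M/t_0)\quad\text{in }C^2[0,1].
\]
The factor in front of $P_{p+1}$ is $O(M)$ and changes by $O(M/t_0)$ from one cell to the next. For $x=\chi(t)$, the difference $y-(t-k)$ and its first two derivatives are $O(1/t_0)$. Consequently, $G(t):=e(\chi(t_1+t))$ can be written for $|t|\le t_0/2$ as
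\[
G(t)=A\,P_{p+1}(t_0+t)+\tilde G(t),\qquad |A|\le CM,\quad |\tilde G(t)|\le CM\frac{1+|t|}{t_0},
\]
with $|\tilde G''|\le CM/t_0$ on $[-\frac14,\frac14]$.

Write \eqref{eq:L1} as a principal value integral over $x\in\RR$. The points outside $\chi([t_1-t_0/2,\,t_1+t_0/2])$ contribute $O(\varepsilon_n\eta^{-\alpha})$. The substitution $x=\chi(t_1+t)$ turns the rest into
\[
\alpha\kappa h^{-\alpha}\ {\rm p.v.}\!\int_{|t|\le t_0/2}\frac{G(0)-G(t)}{|t|^{1+\alpha}}\big(1+O(|t|/t_0)\big)\dd t .
\]
The principal value is preserved because $\chi\in C^{1,1}$ and $\alpha<2$. Since $|G(0)-G(t)|\le CM\min\{|t|,1\}$ and $1<\alpha<2$, the $O$-term contributes $O(M/t_0)$ to the integral. In the main term, $P_{p+1}(t_0)-P_{p+1}(t_0+t)$ is odd and contributes nothing, while $\tilde G$ contributes $O(M/t_0)$. Thus $\eta^\alpha|Le(\eta)|\le C(Mt_0^{\alpha-1}+\varepsilon_n)\le C\varepsilon_n$.
\end{proof}

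Inserting Lemmas~\ref{lem:reg} and~\ref{lem:cons} into \eqref{eq:cea} proves the next theorem.

\begin{theorem}\label{thm:graded}
Consider an admissible scheme, with $\delta$ and $\lambda$ as in Theorem~\ref{thm:stab}. Fix $r\ge1$ and $J\ge\max\{1,(r-1)/\delta\}$, and use the mesh \eqref{eq:graded} with $n\ge1/\delta$. Then, for every $s\in C^{p+3}[0,1]$,
\[
\|u-u_n\|_\infty\le C(1+|\lambda|)^{-1/2}\,n^{-\min\{q,\,r\alpha/2\}}\,\|s\|_{C^{p+3}} .
\]
In particular, the order is at least $q$ when $r\ge2q/\alpha$.
\end{theorem}

\begin{remark}
The exponent $r\alpha/2$ cannot be improved. For $\lambda=0$ and $s=1$, the solution is a multiple of $(x(1-x))^{\alpha/2}$. Its distance from the polynomials of degree $p$ on the first cell is at least $ch_1^{\alpha/2}$.
\end{remark}

\subsection{Smooth solutions and uniform meshes}

We turn to the setting of the experiments in \cite{MDMS}. Here $s=Lu$ is continuous in $\Omega$ but may be unbounded.

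\begin{theorem}\label{thm:smooth}
Let $\lambda=0$ and use the uniform mesh with $h=1/n$. Consider (S) with $\alpha\notin E_p$, or (P) with $\Delta_p(\alpha,\boldsymbol\sigma)\ne0$. Let $u\in C^m[0,1]$ with $u(0)=u(1)=0$, extended by zero, and let $s=Lu$. Then $\|u-u_n\|_\infty\le Ch^q\|u\|_{C^m}$ for all large $n$. Moreover,
\begin{equation}\label{eq:exp}
u-u_n=(-1)^{m/2}K_{p,\alpha}\,h^q\,w+o(h^q)\quad\text{uniformly on }\Omega,\qquad w:=L_\Omega^{-1}u^{(m)} .
\end{equation}
Hence the order is exactly $q$, unless $u$ is a polynomial of degree less than $m$ on $\Omega$.
\end{theorem}

\begin{proof}
Let $\|u\|_{C^m}=1$, let $e:=u-Qu$, and let $\omega\le2$ be the modulus of continuity of $u^{(m)}$. By \eqref{eq:Q}, $\|e\|_\infty\le Ch^{p+1}$. We claim that at every collocation point
\begin{equation}\label{eq:trunc}
d(\eta)^\alpha\big|Le(\eta)+(-1)^{m/2}K_{p,\alpha}h^qu^{(m)}(\eta)\big|\le Ch^{p+1}+Ch^q\int_1^\infty\frac{\omega(Cht)}{t^\alpha}\dd t .
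\end{equation}
Fix a large constant $C_0$. If $d(\eta)\le C_0h$, both terms on the left are $O(h^{p+1})$, by \eqref{eq:split} and \eqref{eq:Q}.

Otherwise $\tau:=\eta/h\in\frac{p+1}2+\ZZ$. On $|x-\eta|\le d(\eta)/2$, the operator $Q$ agrees with the quasi-interpolant on the knots $h\ZZ$. Expand $u$ at $\eta$ to degree $m$ and apply \eqref{eq:Q} to the remainder. In that interval we obtain
\[
e(x)=\sum_{k=p+1}^mh^ku^{(k)}(\eta)P_k(x/h)+\tilde e(x),
\]
where $|\tilde e|+h^2|\tilde e''|\le Ch^m(1+|t|)\,\omega(Ch(1+|t|))$ at $x=\eta+ht$. In \eqref{eq:L1}, the range $z>d(\eta)/2$ contributes $O(h^{p+1}d(\eta)^{-\alpha})$, both for $e$ and for the sum. The contribution of $\tilde e$ from the remaining range is bounded by the last term in \eqref{eq:trunc}. Lemma~\ref{lem:bern} evaluates $L$ on the sum, and \eqref{eq:trunc} follows.

The right-hand side of \eqref{eq:trunc} is at most $Ch^q$, so \eqref{eq:cea} gives the error bound. By dominated convergence it is even $o(h^q)$. Let $w_n$ be the collocation solution for the source $u^{(m)}$. Since $L(u_n-Qu)=Le$ at the collocation points, \eqref{eq:stab} and \eqref{eq:trunc} give
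\[
\big\|u_n-Qu+(-1)^{m/2}K_{p,\alpha}h^qw_n\big\|_\infty=o(h^q).
\]
It remains to see that $w_n\to w$ uniformly. For smooth sources this is Theorem~\ref{thm:graded} with $r=1$. It extends to continuous sources by density, using \eqref{eq:resolvent} and Lemma~\ref{lem:apriori}.
\end{proof}

\section{Multidimensional and time-dependent problems}\label{sec:multi}

For the reduced scheme, Theorems~\ref{thm:stab} and~\ref{thm:graded} hold uniformly in $\lambda\in\Sigma_\delta$. This allows us to treat the operator
\[
\mathbf L:=\sum_{k=1}^D\frac{\partial^{\alpha_k}}{\partial|x_k|^{\alpha_k}},\qquad 1<\alpha_k<2,
\]
on the cube $\Omega^D$ with zero exterior values, without analyzing edge or corner singularities. We use the tensor product of the schemes (R). Let $\delta$ be the smallest of the constants given by Theorem~\ref{thm:stab} for $\alpha_1,\dots,\alpha_D$.

\begin{theorem}\label{thm:multi}
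Let $p\ge2$, $D\ge1$ and $\alpha_1,\dots,\alpha_D\in(1,2)$ be arbitrary.
\begin{enumerate}
\item[(a)] On every product of $\delta$-regular meshes, the reduced collocation equations for $\mathbf Lu=s$ have a unique solution, and $\|u_n\|_\infty\le C\|s\|_\infty$.
\item[(b)] Use the mesh \eqref{eq:graded} in each direction, with fixed $r\ge\max_k2(m-\alpha_k)/\alpha_k$ and $J\ge\max\{1,(r-1)/\delta\}$, and with $n\ge1/\delta$. Put $q_*:=m-\max_k\alpha_k$. For every $s\in C^{p+3}([0,1]^D)$,
\[
\|u-u_n\|_\infty\le Cn^{-q_*}\|s\|_{C^{p+3}} .
\]
\item[(c)] Let $\partial_tu+\mathbf Lu=s$ and $u(0)=u^0\in C^{p+3}([0,1]^D)$, with $s$ continuous in time with values in $C^{p+3}([0,1]^D)$. On the meshes of (b), let $u_n(t)$ satisfy the equation and the initial condition at the collocation points. Then, with $C$ independent of $t>0$,
\[
\|u(t)-u_n(t)\|_\infty\le Cn^{-q_*}\Big(t^{-1/2}\ee^{-\delta t}\|u^0\|_{C^{p+3}}+\sup_{0\le t'\le t}\|s(t')\|_{C^{p+3}}\Big).
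\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider one direction first. Interpolation $I_n$ by $\Sp_n$ at the collocation points is well defined by the Schoenberg--Whitney theorem. Let $L_n:=I_nL$ on $\Sp_n$. The solution of \eqref{eq:coll} is $(\lambda+L_n)^{-1}I_ns$, so $-L_n$ has no eigenvalue in $\Sigma_\delta$. Therefore
\[
S_n(t):=\ee^{-tL_n}I_n=\frac1{2\pi\ii}\int_{\partial\Sigma_\delta}\ee^{\lambda t}(\lambda+L_n)^{-1}I_n\dd\lambda,
\]
and the analogous formula holds for $S(t):=\ee^{-tL_\Omega}$. We insert \eqref{eq:resolvent}, after shifting the contour to the right by $1/t$ if $t<1$. We also insert Theorem~\ref{thm:graded} into the difference of the two formulas. This gives
\begin{align}
\|S_n(t)g\|_\infty&\le C\ee^{-\delta t}\max_\eta|g(\eta)|,\label{eq:semi1}\\
\|(S(t)-S_n(t))g\|_\infty&\le Cn^{-q_*}t^{-1/2}\ee^{-\delta t}\|g\|_{C^{p+3}},\label{eq:semi2}
\end{align}
the second bound on the meshes of (b).

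Let a superscript $k$ indicate action in the variable $x_k$. Set $\mathbf S:=S^1\cdots S^D$ and $\mathbf S_n:=S_n^1\cdots S_n^D$. Each factor integrates one variable against a finite measure, so factors in different variables commute. By \eqref{eq:semi1}, $\|\mathbf S_n(t)g\|_\infty\le C\ee^{-\delta t}\|g\|_\infty$. Moreover,
\[
\mathbf S-\mathbf S_n=\sum_{k=1}^DS_n^1\cdots S_n^{k-1}\,S^{k+1}\cdots S^D\,(S^k-S_n^k),
\]
so \eqref{eq:semi2} also holds for $\mathbf S-\mathbf S_n$.

The stationary collocation equations read $\sum_kL_n^ku_n=I_n^1\cdots I_n^Ds$. The eigenvalues of this Kronecker sum have positive real parts. Hence the equations are uniquely solvable, and
\[
u_n=\int_0^\infty\mathbf S_n(t)s\dd t,\qquad u=\int_0^\infty\mathbf S(t)s\dd t .
\]
Integrating the two bounds in time proves (a) and (b). For (c), apply the bound on $\mathbf S-\mathbf S_n$ to Duhamel's formula $u(t)=\mathbf S(t)u^0+\int_0^t\mathbf S(t-t')s(t')\dd t'$ and its discrete counterpart.
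\end{proof}

\section{Comparison with numerical experiments}\label{sec:num}

The expansion \eqref{eq:exp} has no free parameters, so it can be checked against published data. For $u(x)=x^3(1-x)^3$, $\alpha=1.8$ and $n=64$, we compare the predicted error $K_{p,\alpha}h^q\|w\|_\infty$ with the error reported in \cite[Table~1]{MDMS}. Here $w$ is $(x(1-x))^{\alpha/2}$ times a polynomial of degree $6-m$, and $\|w\|_\infty$ is about $0.554$ for $m=4$ and $123.3$ for $m=6$.
\[
\begin{array}{l|cccc}
&p=2&p=3&p=4&p=5\\\hline
\text{predicted}&2.09\cdot10^{-6}&3.08\cdot10^{-6}&8.67\cdot10^{-9}&3.04\cdot10^{-9}\\
\text{reported}&2.07\cdot10^{-6}&3.03\cdot10^{-6}&8.23\cdot10^{-9}&3.05\cdot10^{-9}
\end{array}
\]
For $p=4,5$ the prediction presupposes $1.8\notin E_p$. The agreement supports this, but we have not proved it.

\section{Conclusion and open problems}\label{sec:concl}

On slowly varying meshes, the stability of Greville collocation for the Riesz equation is decided by one determinant of size $p-1$, built from a factorization of the symbol. For each degree it vanishes for at most finitely many $\alpha$, and for all other $\alpha$ the orders observed in \cite{MDMS} hold. Omitting the boundary B-splines removes the condition altogether. Together with graded knots, this gives arbitrarily high order in the maximum norm for smooth data on cubes, with no compatibility conditions at the boundary.

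Three questions remain. The first is whether $E_p$ is empty for $p\ge4$. The second is the size of $\delta$ and $C$ in Theorem~\ref{thm:stab}: our compactness proof gives no explicit values, and hence none for the shift $J$ in \eqref{eq:graded}. The third is whether the standard scheme satisfies \eqref{eq:resolvent} on a whole sector $\Sigma_\delta$, in which case Theorem~\ref{thm:multi} would hold for it as well.

\end{document}
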